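\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mG{{\bm G}}\def\mL{{\bm L}}
\def\mM{{\bm M}}\def\mP{{\bm P}}\def\mW{{\bm W}}\def\mX{{\bm X}}
\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vx{{\bm x}}
\def\gL{{\mathcal L}}\def\gR{{\mathcal R}}\def\gT{{\mathcal T}}
\def\sS{{\mathbb S}}\def\sY{{\mathbb Y}}\def\sR{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs and the Exact Convergence Rate\\
for Adaptive and Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive and implicit regularization (AIR), due to Li, Sun, Wang and Wang,
combines deep matrix factorization with a learned graph Laplacian. Its main
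convergence theorem asserts that this Laplacian tends to an explicit limit
exponentially fast. We give a short analysis based on one identity: the
reciprocal of each edge weight stays an affine function of the squared distance
between the two rows it joins. The identity also shows that the exponential rate
is false whenever two rows differ. We prove the theorem with $1/(1+Dt)$ in place
of $\exp(-Dt)$ and a sign corrected, without the original assumptions on the
data, and we show that the order $1/t$ is exact. We also prove in full the other
theorem on AIR, which describes the motion of the singular values, without
quoting the corresponding result for deep matrix factorization.
\end{abstract}

\section{Introduction}
Low rank and similarity between rows are two common priors in matrix completion.
The AIR model of Li, Sun, Wang and Wang \cite{air} obtains the first from a deep
factorization and the second from a Dirichlet energy whose Laplacian is trained.
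Two theorems support the model. Theorem~1 of \cite{air} gives the equation of
motion of the singular values, and is deduced there from a theorem of Arora et
al.\ \cite{achl}. Theorem~2 of \cite{air} gives the limit and the convergence
rate of the learned Laplacian. It carries almost all the technical work of that
paper, and we regard it as the main theorem.

This paper gives short, self-contained arguments for both. The first theorem is
proved in full, see Theorem~\ref{thm:sv}. \emph{The second cannot be proved as
printed, because its exponential rate is false for every data matrix with two
different rows}, see Proposition~\ref{prop:false}. We prove its other
conclusions, symmetry and convergence to the explicit limit, together with
entrywise bounds of the best possible order, see Theorem~\ref{thm:lap} and
Corollary~\ref{cor:sharp}. The whole analysis of this flow consists of one
integration and one use of the Cauchy--Schwarz inequality.

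Section~\ref{sec:prelim} reviews earlier proofs and lists the corrections that
the statements need. Section~\ref{sec:model} sets up the model.
Section~\ref{sec:theory} proves the two theorems, and Section~\ref{sec:concl}
concludes. The appendix shows that the other readings of the formulas in
\cite{air} do not restore the exponential rate.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Singular values in deep matrix factorization}
Gradient flow preserves balancedness of the factors \cite{ach,dhl}. Arora, Cohen
and Hazan \cite{ach} use this to align the singular value decompositions (SVDs)
of all factors and derive a closed equation for their product. Arora et al.\
\cite{achl} combine that equation with an analytic SVD to obtain the motion of
the singular values, and this is the result quoted in \cite{air}.

We avoid the alignment, the closed equation and analyticity by differentiating
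the Gram matrix of one factor. This device is not new. Li, Luo and Lyu
\cite{lll} work with $\mX^{2/L}$ when the product $\mX$ of $L$ factors is
positive semidefinite. Luo et al.\ \cite[Appendix D]{luo} differentiate the Gram
matrices of the outer factors for the square loss, along an analytic SVD. Our
proof of Theorem~\ref{thm:sv} applies it to a general, time-dependent loss.

\subsubsection{Gradient flow through a softmax}
For fixed data, training the Laplacian minimizes a linear function of a softmax.
This is softmax policy gradient for a bandit with $K=m^2$ arms, where $m$ is the
number of rows. In discrete time, Mei et al.\ \cite{mei} prove upper and lower
bounds of order $1/t$ on the suboptimality. For the flow started at the uniform
distribution, Walton \cite{walton} obtains the upper bound $K^2/t$. The order
$1/t$ is therefore known in that setting. Both upper bounds combine a
\L ojasiewicz-type inequality with a separate lower bound on the probability of
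an optimal arm, and the matching lower bound takes a further argument.

The work closest to ours is that of Varre, Rofin and Flammarion \cite{varre}, on
a softmax with trainable values. They use the differences $e^{-a_i}-e^{-a_j}$,
where the $a_i$ are the logits, in a Lyapunov function showing that coordinates
never cross. They then bound ratios of probabilities. We use the same
differences, but integrate them exactly. This removes the ordering argument and
the \L ojasiewicz inequality, and one formula gives both the upper bounds and
the exact asymptotics. It also improves $K^2/t$ to $K/t$. We know of no earlier
statement of the identities \eqref{eq:key} and \eqref{eq:clock} below.

\subsection{What can be proved: exponential or algebraic convergence}
\label{sec:corrections}
Our statements depart from those printed in \cite{air} in four places. Only the
last is a change of substance.
\begin{enumerate}
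\item The coefficient $\gamma_k$ in Theorem~1 must contain the regularization
weights $\lambda_r,\lambda_c$, which do appear in the proof in \cite{air}.
\item The adjacency matrix has two different definitions in \cite{air}. With
$S=\sum_{k,l}e^{\mW_{kl}}$, it is $\exp(\mW+\mW^\top)/S$ in Section~3.2 and
$(\exp(\mW)+\exp(\mW^\top))/S$ in Appendix~B. The limit in Theorem~2 is computed
from the second, so we adopt the second. With the first, the Laplacian can
diverge (Proposition~\ref{prop:false}).
\item The nonzero off-diagonal entries of the limit are $-\gamma$, not $\gamma$,
since off-diagonal entries of a Laplacian are nonpositive.
\item Theorem~2 bounds the errors by multiples of $\exp(-Dt)$, with $D>0$ unless
all rows coincide. This factor must be replaced by one of order $1/t$. The proof
in \cite{air} asserts that the gap between two entries of $\mW$ keeps growing at
least at its initial speed. In fact it grows logarithmically.
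\end{enumerate}

\subsection{Notations}
Bold letters stand for vectors and matrices, and a dot for the time derivative.
We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the
Frobenius inner product, and $\mathbf 1_m$, $\mathbf 1_{m\times m}$ for the
all-ones vector and matrix. The function $\exp$ acts entrywise. A sum
$\sum_{k,l}$ runs over all $m^2$ ordered pairs. We set $0^0=1$.

\section{The Adaptive Laplacian Model}\label{sec:model}
\subsection{The learned Dirichlet energy}
Let $\gT(\mX)$ be a transform of the matrix $\mX$, such as $\mX$ or $\mX^\top$.
Denote its rows by $\vx_1,\dots,\vx_m$ and put $c_{kl}=\|\vx_k-\vx_l\|^2$. A
parameter $\mW\in\sR^{m\times m}$ determines
\begin{equation}\label{eq:param}
S=\sum_{k,l}e^{\mW_{kl}},\qquad \mP=\frac{\exp(\mW)}{S},\qquad
\mA=\mP+\mP^\top,\qquad \mL=\diag(\mA\mathbf 1_m)-\mA .
\end{equation}
The Laplacian $\mL$ is symmetric and positive semidefinite. The regularizer is
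\begin{equation}\label{eq:R}
\gR=\tr\big(\gT(\mX)^\top\mL\,\gT(\mX)\big)
=\sum_{k<l}c_{kl}\mA_{kl}=\sum_{k,l}c_{kl}\mP_{kl}.
\end{equation}
Apply the quotient rule to $\gR=\sum_{k,l}c_{kl}e^{\mW_{kl}}/S$. For fixed
$\mX$, the flow $\dot\mW=-\nabla_{\mW}\gR$ becomes
\begin{equation}\label{eq:flow}
\dot\mW_{kl}=\mP_{kl}\,(\gR-c_{kl}).
\end{equation}
The right-hand side is smooth and bounded, so solutions are unique and exist for
all $t\ge0$.

\subsection{The objective for matrix completion}
AIR writes $\mX=\mW^{[L-1]}\cdots\mW^{[0]}$ and minimizes
\begin{equation}\label{eq:loss}
\gL=\gL_{\sY}(\mX)+\lambda_r\tr(\mX^\top\mL_r\mX)+\lambda_c\tr(\mX\mL_c\mX^\top),
\qquad\lambda_r,\lambda_c\ge0 .
\end{equation}
The data term $\gL_{\sY}$ is continuously differentiable. The row and column
Laplacians $\mL_r,\mL_c$ may depend continuously on time in any way, so they may
be frozen or trained along with $\mX$. The factors are \emph{balanced} if
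\begin{equation}\label{eq:bal}
(\mW^{[l+1]})^\top\mW^{[l+1]}=\mW^{[l]}(\mW^{[l]})^\top,\qquad l=0,\dots,L-2 .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}
We treat (a) the singular values of $\mX$ and (b) the convergence of the learned
Laplacian. The two arguments are independent, and the theorems are numbered as
in \cite{air}.

\subsection{One factor determines the singular values}
\begin{thm}\label{thm:sv}
Let $\dot\mW^{[l]}=-\partial\gL/\partial\mW^{[l]}$ for $l=0,\dots,L-1$, with
factors balanced at $t=0$. Let $\mX=\sum_k\sigma_k\vu_k\vv_k^\top$ be an SVD of
$\mX(t)$. Then
\begin{equation}\label{eq:sv}
\dot\sigma_k=-L(\sigma_k^2)^{1-\frac1L}
\big\langle\nabla\gL_{\sY}(\mX),\vu_k\vv_k^\top\big\rangle
-2L\,\sigma_k(\sigma_k^2)^{1-\frac1L}\,\gamma_k,
\end{equation}
where $\gamma_k=\lambda_r\vu_k^\top\mL_r\vu_k+\lambda_c\vv_k^\top\mL_c\vv_k\ge0$.
This holds in both of the following senses.
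\begin{enumerate}
\item[(i)] For a differentiable SVD, with signed singular values allowed, it
holds at every $t$.
\item[(ii)] For nonnegative singular values in descending order and any choice
of singular vectors, it holds whenever $\sigma_1,\dots,\sigma_k$ are
differentiable at $t$. This is the case for almost every $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\mW_l=\mW^{[l]}$ and
$\mG=\nabla_{\mX}\gL=\nabla\gL_{\sY}(\mX)+2\lambda_r\mL_r\mX+2\lambda_c\mX\mL_c$.
By the chain rule,
$\dot\mW_l=-(\mW_{L-1}\cdots\mW_{l+1})^\top\mG\,(\mW_{l-1}\cdots\mW_0)^\top$.
Hence
\[
\mW_{l+1}^\top\dot\mW_{l+1}=\dot\mW_l\mW_l^\top,\qquad
\mW_0^\top\dot\mW_0=-\mX^\top\mG .
\]
Adding the first identity to its transpose shows that \eqref{eq:bal} holds for
all $t$. Therefore
$\mW_l^\top(\mW_{l+1}^\top\mW_{l+1})^j\mW_l=(\mW_l^\top\mW_l)^{j+1}$ for all
$j\ge0$. Apply this to $\mX^\top\mX$ from the middle outwards. With
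$\mB=\mW_0^\top\mW_0$, we obtain
\[
\mX^\top\mX=\mB^L,\qquad \dot\mB=-\mX^\top\mG-\mG^\top\mX .
\]

Fix $t$ and drop the index $k$. Since $\mB$ is positive semidefinite and
$\mB^L\vv=\sigma^2\vv$, we have $\mB\vv=b\vv$ with $b=(\sigma^2)^{1/L}$.
Differentiate $\mX^\top\mX=\mB^L$ and evaluate the quadratic form at $\vv$:
\[
2\sigma\,\vu^\top\dot\mX\vv=Lb^{L-1}\,\vv^\top\dot\mB\vv
=-2\sigma Lb^{L-1}\,\vu^\top\mG\vv .
\]
For $\sigma\ne0$ this gives
\begin{equation}\label{eq:uXv}
\vu^\top\dot\mX\vv=-Lb^{L-1}\,\vu^\top\mG\vv .
\end{equation}
If $L=1$, then \eqref{eq:uXv} is immediate from $\dot\mX=-\mG$. If $\sigma=0$
and $L\ge2$, then $\|\mW_0\vv\|^2=b=0$, and the same reasoning for $\mX^\top$
gives $\vu^\top\mW_{L-1}=0$. By the product rule, both sides of \eqref{eq:uXv}
then vanish. Since
$\vu_k^\top\mG\vv_k=\langle\nabla\gL_{\sY}(\mX),\vu_k\vv_k^\top\rangle
+2\sigma_k\gamma_k$, it only remains to check the standard formula
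$\dot\sigma_k=\vu_k^\top\dot\mX\vv_k$.

In case (i), differentiate $\sigma_k=\vu_k^\top\mX\vv_k$ and use
$\vu_k^\top\dot\vu_k=\vv_k^\top\dot\vv_k=0$. In case (ii), we use Ky Fan's
principle \cite{fan}: the sum of the $j$ largest singular values of a matrix
$\mM$ is the maximum of $\sum_{i\le j}\bm a_i^\top\mM\bm b_i$ over orthonormal
systems $(\bm a_i)$ and $(\bm b_i)$. It shows that each $\sigma_i$ is locally
Lipschitz in time, hence differentiable almost everywhere. It also shows that
\[
s\mapsto\sum_{i\le j}\big(\sigma_i(s)-\vu_i(t)^\top\mX(s)\vv_i(t)\big)
\]
has a minimum at $s=t$. For $t>0$ its derivative there is zero, and subtracting
the cases $j=k$ and $j=k-1$ gives the formula.
\end{proof}

In (ii), derivatives are two-sided, so $t>0$. Convention (i) is the one in
Appendix~A of \cite{air}, and (ii) is the one in the statement of its Theorem~1.
For $\sigma_k\ge0$ the last term of \eqref{eq:sv} equals
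$-2L(\sigma_k^2)^{3/2-1/L}\gamma_k$, which is the form printed there.

\subsection{The regularizer vanishes at the exact rate $1/t$}
As in \cite[Section 4.2]{air}, the matrix $\mX$ is now fixed. Split the
off-diagonal pairs into
\[
\sS_1=\{(k,l):\vx_k\ne\vx_l\},\qquad
\sS_2=\{(k,l):k\ne l,\ \vx_k=\vx_l\}.
\]
The number of pairs with $c_{kl}=0$ is $q=m+|\sS_2|$. Put
\[
\gamma=\frac2q,\qquad \Delta=\min_{(k,l)\in\sS_1}c_{kl},\qquad
D=\frac{2\Delta}{m^2},
\]
with $\Delta=0$ if $\sS_1$ is empty. Thus $D=0$ exactly when all rows coincide.
For rows of unit length, $\gamma$ and $D$ are the constants of
\cite[Appendix B]{air}, with the minimum defining $D$ taken over $\sS_1$.

\begin{thm}\label{thm:lap}
Let $\gT(\mX)$ be any real matrix, and let $\mW$ solve \eqref{eq:flow} with
$\mW(0)=\varepsilon\mathbf 1_{m\times m}$, $\varepsilon\in\sR$. Then for all
$t\ge0$ the matrix $\mW(t)$ is symmetric, and
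\[
|\mL_{kl}(t)-\mL^*_{kl}|\le
\begin{cases}
\dfrac{1}{1+Dt},&k\ne l,\\[3mm]
\dfrac{m-1}{1+Dt},&k=l,
\end{cases}
\qquad\text{where}\qquad
\mL^*_{kl}=
\begin{cases}
0,&(k,l)\in\sS_1,\\
-\gamma,&(k,l)\in\sS_2,\\
-\sum_{j\ne k}\mL^*_{kj},&k=l .
\end{cases}
\]
\end{thm}

\begin{proof}
\emph{Solving the flow.} Since $e^{-\mW_{kl}}\mP_{kl}=1/S$ and $c_{11}=0$,
equation \eqref{eq:flow} gives
\[
\frac{d}{dt}\big(e^{-\mW_{kl}}-e^{-\mW_{11}}\big)=\frac{c_{kl}}{S}.
\]
The bracket vanishes at $t=0$. Integrate and multiply by $S(t)$:
\begin{equation}\label{eq:key}
\boxed{\ \frac1{\mP_{kl}}=z+\tau c_{kl}\ }\qquad\text{where}\quad
z=\frac1{\mP_{11}},\quad \tau=S(t)\int_0^t\frac{ds}{S(s)} .
\end{equation}
In particular $\mP$, and hence $\mW$, is symmetric. The entries of $\mP$ sum to
$1$ and at least $q$ of them equal $1/z$, so $z\ge q$. Multiplying
\eqref{eq:key} by $\mP_{kl}$ and summing gives
\begin{equation}\label{eq:sum}
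z+\tau\gR=m^2 .
\end{equation}
By \eqref{eq:flow}, \eqref{eq:key} and \eqref{eq:sum}, we have
$\tau\dot\mW_{kl}=m^2\mP_{kl}-1$. Since
$\dot S/S=\sum_{k,l}\mP_{kl}\dot\mW_{kl}$, it follows that
\begin{equation}\label{eq:clock}
\dot\tau=1+\tau\frac{\dot S}{S}=m^2\sum_{k,l}\mP_{kl}^2\ge1,
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Hence $\tau\ge t$.

\emph{Reading off the bounds.} If $\sS_1$ is empty, then $z=q=m^2$ and
$\mL=\mL^*$. Otherwise $q\ge m\ge2$ and $\Delta\ge2D$, so on $\sS_1$ the error is
\[
2\mP_{kl}\le\frac{2}{q+\Delta t}\le\frac1{1+Dt}.
\]
On $\sS_2$ the error is $2/q-2/z=\gamma\delta$, where
$\delta=1-q/z=\sum_{(i,j)\in\sS_1}\mP_{ij}$. By \eqref{eq:sum}, we have
$\delta\le1-q/m^2$ and $\delta\Delta t\le\tau\gR\le m^2-q$. Therefore
\[
(1+Dt)\,\gamma\delta\le6\Big(\frac1q-\frac1{m^2}\Big)\le1,
\]
because $\sS_1$ and $\sS_2$ can both be nonempty only if $q\ge6$ or
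$(m,q)=(3,5)$. Finally, each row of $\mL-\mL^*$ sums to zero, which gives the
bound for $k=l$.
\end{proof}

The prefactors in \cite{air} are $2/\gamma$ on $\sS_1$, $1$ on $\sS_2$, and
$2(m-1)/\gamma$ on the diagonal. Ours are no larger, since $2/\gamma=q$. The
assumptions made there, that the rows have unit length and positive entries,
were not needed. The same identities show that the regularizer vanishes and that
the order $1/t$ cannot be improved.

\begin{cor}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:lap}, $0\le\gR(t)\le(m^2-q)/t$ for
$t>0$. As $t\to\infty$,
\[
t\,\gR(t)\to\frac{q(m^2-q)}{m^2},\qquad
t\,|\mL_{kl}(t)-\mL^*_{kl}|\to
\begin{cases}
\dfrac{2q}{m^2c_{kl}},&(k,l)\in\sS_1,\\[3mm]
\dfrac{2}{m^2}\displaystyle\sum_{(i,j)\in\sS_1}\frac1{c_{ij}},&(k,l)\in\sS_2 .
\end{cases}
\]
\end{cor}

\begin{proof}
The bound follows from \eqref{eq:sum}, $z\ge q$ and $\tau\ge t$. By
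\eqref{eq:key}, $\mP_{kl}\to0$ on $\sS_1$. Hence $z\to q$ and
$\sum_{k,l}\mP_{kl}^2\to1/q$, so \eqref{eq:clock} gives $\tau/t\to m^2/q$.
Insert these limits into $\gR=(m^2-z)/\tau$, into the error $2/(z+\tau c_{kl})$
on $\sS_1$, and into the error $\gamma\sum_{(i,j)\in\sS_1}\mP_{ij}$ on $\sS_2$.
\end{proof}

For a counterexample to the exponential rate that can be checked directly, take
the two positive unit rows $(3/5,4/5)$ and $(4/5,3/5)$, so that $c=c_{12}=2/25$.
For $a=|\mL_{12}|$, the flow \eqref{eq:flow} reduces to
\[
\dot a=-c\,a^2(1-a)^2,\qquad a(0)=\tfrac12 .
\]
Thus $a(t)\ge1/(2+ct)$, whereas \cite{air} asserts $a(t)\le2e^{-Dt}$ with $D>0$.

The exponential bounds do hold if the learning rate grows. For $D>0$, the
solution of $\dot\mW=-e^{Dt}\nabla_{\mW}\gR$ at time $t$ is the solution of
\eqref{eq:flow} at time $(e^{Dt}-1)/D$. For this flow, Theorem~\ref{thm:lap}
gives all three bounds printed in \cite{air}, with the same $D$.

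\section{Conclusion}\label{sec:concl}
Each of the two theorems on AIR comes from one identity. The singular value
equation follows by differentiating $\mX^\top\mX=\mB^L$. The symmetry, limit and
rate of the learned Laplacian follow from $1/\mP_{kl}=z+\tau c_{kl}$. The
adaptive regularizer does vanish, as claimed in \cite{air}, but it does so at
the rate $1/t$. Like the original statement, Theorem~\ref{thm:lap} keeps $\mX$
fixed, and it does not address convergence when $\mX$ and the Laplacian are
trained together.

\appendix
\section{The Exponential Rate Fails Under Each Reading}
The formulas of \cite{air} can be read as defining three flows. In each of them
$\mL=\diag(\mA\mathbf 1_m)-\mA$ and $\gR=\sum_{k<l}c_{kl}\mA_{kl}$, with $S$ and
$\mP$ as in \eqref{eq:param}.
\begin{enumerate}
\item[(a)] The flow studied above: $\mA=\mP+\mP^\top$ and
$\dot\mW_{kl}=\gR\mP_{kl}-c_{kl}\mP_{kl}$.
\item[(b)] The gradient flow for the parameterization in
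\cite[Section 3.2]{air}: $\mA=\exp(\mW+\mW^\top)/S$ and, by the quotient rule,
$\dot\mW_{kl}=\gR\mP_{kl}-c_{kl}\mA_{kl}$.
\item[(c)] The entrywise equation displayed in \cite[Appendix B]{air}, which is
not the gradient flow (a). For unit rows it reads $\mA=\mP+\mP^\top$ and
$\dot\mW_{kl}=\gR\mP_{lk}-2c_{kl}\mP_{lk}$.
\end{enumerate}
The first part of the next proof is a continuous-time version of the lower bound
argument of Mei et al.\ \cite{mei}.

\begin{prop}\label{prop:false}
Let $\sS_1\ne\emptyset$ and $\mW(0)=\varepsilon\mathbf 1_{m\times m}$. For each
of the flows (a), (b), (c), there is $\kappa>0$ such that
\[
\max_{(k,l)\in\sS_1}|\mL_{kl}(t)|\ge\frac{\kappa}{1+t}\qquad\text{for all }t\ge0 .
\]
Hence no bound $Ce^{-D't}$ with $D'>0$ holds on $\sS_1$. For the flow (b),
moreover, $\mL_{kl}(t)\to-\infty$ for every $(k,l)\in\sS_2$.
\end{prop}

\begin{proof}
In each case $\dot\mW_{kl}$ is the difference of two numbers in $[0,2\gR]$, so
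$|\dot\mW_{kl}|\le2\gR$. Solutions exist for all $t\ge0$, because $\gR$ is
bounded in (a) and (c) and is nonincreasing in (b). It follows that
$|\dot S|\le2\gR S$, then $|\dot\mA_{kl}|\le6\gR\mA_{kl}$, and then
$|\dot\gR|\le6\gR^2$. Since $\gR>0$, we obtain
\begin{equation}\label{eq:lower}
\gR(t)\ge\frac1{\gR(0)^{-1}+6t}.
\end{equation}
The first claim follows from $\gR=\frac12\sum_{(k,l)\in\sS_1}c_{kl}|\mL_{kl}|$.

For the flow (b),
\[
\frac{d}{dt}\big(e^{-\mW_{kl}}-e^{-\mW_{11}}\big)
=c_{kl}\mA_{kl}e^{-\mW_{kl}}\ge0,
\]
with equality when $c_{kl}=0$. So $\mW_{11}$ is a largest entry of $\mW$, and it
equals every entry indexed by $\sS_2$. Thus $\mP_{11}\ge1/m^2$ and
$\dot\mW_{11}=\gR\mP_{11}\ge\gR/m^2$, and \eqref{eq:lower} gives
$\mW_{11}\to\infty$. On $\sS_2$ we conclude that
$-\mL_{kl}=e^{\mW_{11}}\mP_{11}\to\infty$.
\end{proof}

\end{document}
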